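# On the Generic Order of Hölder Calmness of Minimizing Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of Hölder calmness of minimizing sets in generic optimization problems with $k$ parameters. Objective and constraints arise by inserting a $C^{k+3}$ mapping $G(x,t)$ into a fixed continuous semialgebraic function and a fixed closed semialgebraic set. For an open and dense set of mappings $G$, the argmin mapping is calm of order $1/(k+1)$ at every point of its graph. Minimizers may be non-isolated, and no constraint qualification or growth condition is assumed. The order depends neither on the dimensions nor on the semialgebraic data, and it is best possible for every $k$. For generic standard nonlinear programs, the best order at local minimizers satisfying the Mangasarian-Fromovitz condition is $1/(k+1)$ for even $k$ and $1/k$ for odd $k$. For generic problems with a smooth objective, continuous branches of local minimizers over convex parameter sets are Hölder continuous of order $1/(k+1)$, uniformly on compact sets.

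**Keywords.** Parametric optimization, minimizing sets, non-isolated minima, Hölder calmness, genericity, semialgebraic sets.

**2020 Mathematics Subject Classification.** 90C31, 49J53, 14P10, 58K25.

## 1 Introduction

Given a closed semialgebraic set $C\subset\mathbb R^n\times\mathbb R^m$, a continuous semialgebraic function $h:C\to\mathbb R$ and a mapping $G:\mathbb R^n\times\mathbb R^k\to\mathbb R^m$ of class $C^{k+3}$, $k\ge1$, we consider the problem

$$P(t):\quad h(x,G(x,t))\to\min_x\quad\text{s.t.}\quad x\in M(t):=\{x\mid (x,G(x,t))\in C\}.\tag{1.1}$$

We regard $(h,C)$ as the fixed structure of the model and $G$ as its data. For $G=(f,g)$ and closed semialgebraic sets $X$, $K$, the model includes

$$f(x,t)\to\min_x\quad\text{s.t.}\quad x\in X,\quad g(x,t)\in K,\tag{1.2}$$

and hence nonlinear programs, semidefinite programs and programs with complementarity constraints. It also includes least squares and penalty problems such as $\|G(x,t)\|^2\to\min$ or $\max\{0,G_1(x,t),\dots,G_m(x,t)\}\to\min$. In these, non-isolated minimizers can persist under all small perturbations of $G$.

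Let $\Psi(t)$ and $\Psi_{\rm loc}(t)$ be the sets of global and of local minimizers of $P(t)$. For $0<q\le1$, a multifunction $\Phi:\mathbb R^k\rightrightarrows\mathbb R^n$ is *calm of order $q$* at $(\bar t,\bar x)\in\operatorname{gph}\Phi$ if there are $\varepsilon,\varrho>0$ such that

$$\operatorname{dist}(x,\Phi(\bar t))\le\varrho\|t-\bar t\|^q\quad\text{for all $t$ near $\bar t$ and all } x\in\Phi(t)\cap B(\bar x,\varepsilon).$$

It is *isolated calm of order $q$* if this holds with $\|x-\bar x\|$ on the left-hand side.

The standard sufficient conditions for Hölder calmness of $\Psi$ combine regularity of the constraints with growth of the objective, see [4, 8, 15]. Klatte and Kummer [13, Thm. 1] obtain the order $1/\kappa$, also for non-isolated minima, if $M$ is calm and Lipschitz lower semicontinuous and a growth condition of order $\kappa$ holds. They point out that few criteria for the growth condition are available. This leaves open which order should be expected in a parametric problem.

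Worst-case bounds do not answer the question. For polynomial data, the general exponents decay exponentially with $n$ [2, 17]. This is unavoidable even for one parameter: the maximum of $x_n$ subject to $x_1^2\le t$ and $x_{i+1}^2\le x_i$ equals $t^{2^{-n}}$.

Much is known about generic problems with few parameters. At generic parameter values, solutions of canonically perturbed problems are Lipschitz stable [6, 19]. For one parameter, the behavior of generic nonlinear programs at *all* parameter values was described by Kojima and Hirabayashi [14] and by the five types of Jongen, Jonker and Twilt [12]. Hamada, Hayano and Teramoto [9, 10] classified generic constraint systems, without objective, for up to four parameters. For large $k$ there is no finite list of smooth normal forms, even without constraints [1].

We show that the order of calmness can nevertheless be determined for every $k$. Our results concern *generic* data $G$, a notion defined in Section 2. Generic data form an open and dense set, and any given $G$ becomes generic after adding almost any polynomial mapping in $x$ of degree at most $k+2$.

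1. For generic $G$, the mappings $\Psi$ and $\Psi_{\rm loc}$ are calm of order $1/(k+1)$ at every point of their graphs, whether or not the minimizers are isolated (Theorem 1).
2. For generic standard nonlinear programs, the order is $1/(2\lfloor k/2\rfloor+1)$ at every local minimizer satisfying the Mangasarian-Fromovitz constraint qualification (Theorem 2).
3. For generic problems (1.2), continuous branches of local minimizers over convex parameter sets are Hölder continuous of order $1/(k+1)$, with one constant for each compact set (Theorem 3).

For every $k$, each of these orders is exact on a nonempty open set of data for a suitable model. For nonlinear programs with $k=1$, the pointwise orders $1/2$ and $1$ can be read off from [12]. As in the definition of calmness, existence of perturbed minimizers is not asserted.

The proofs use no classification. We show that data with a long "valley" of almost critical points form a set of high codimension. To this end we differentiate the valley along that set and apply the envelope formula. Differentiating arcs in a family is a familiar device in equisingularity theory, cf. [20]. Treating the objective level as an additional parameter is suggested by the auxiliary mapping in [13, Sect. 4].

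Section 2 collects the tools. Sections 3, 4 and 5 contain the three theorems and the examples showing their sharpness.

## 2 Notation and Preliminaries

Norms are Euclidean unless indicated otherwise, and $B(x,\varepsilon)$ is a closed ball. Let $E_r$ be the space of polynomial mappings $\mathbb R^n\to\mathbb R^m$ of degree at most $r$, and put $E:=E_{k+2}$. By $j_xF\in E$ we denote the Taylor polynomial of degree $k+2$ of $F$ at $x$.

We use the following standard facts on semialgebraic sets [3, 5]: the Tarski-Seidenberg principle, semialgebraic choice, curve selection, smooth cell decomposition, and the monotonicity theorem. In a semialgebraic family, the number of cells or of monotone pieces is uniformly bounded. Taking the closure preserves dimension. The dimension of a set is at most that of its image under a semialgebraic map plus the largest fibre dimension.

The first lemma is a consequence of Puiseux's theorem with parameters [18].

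**Lemma 1.** *Let $U\subset\mathbb R^N$ be nonempty, open and semialgebraic. Let finitely many semialgebraic functions $w(z,u)$ be defined for $z\in U$ and $0<u<u_0(z)$, where $u_0>0$ is semialgebraic. Then there are a nonempty open box $U'\subset U$ and $u_1,c>0$ such that each $w$ is analytic on $U'\times(0,u_1)$ and satisfies there*

$$\|\nabla_zw\|+|u\,\partial_uw|\le c|w|.\tag{2.1}$$

*If $w(z,u)\to0$ as $u\downarrow0$ for $z\in U'$, then also $|w|\le c|u\,\partial_uw|$.*

*Proof.* It suffices to treat one function. After shrinking, $w$ is continuous on $U'\times(0,u_1)$ and is a root of a polynomial with coefficients in $\mathbb R[z,u]$ and nonzero discriminant. The product of the discriminant and the leading coefficient has the form $u^i\Delta(z,u)$ with $\Delta(\cdot,0)\not\equiv0$.

Near a point $(z_0,0)$ where $\Delta\ne0$, the complex roots form an unramified covering outside $\{u=0\}$ and grow at most like a power of $1/|u|$. Hence, for some integer $j\ge1$, they are meromorphic in $(z,u^{1/j})$, with poles only at $u=0$. Shrinking again, we get $w\equiv0$ or $w=u^\alpha b(z,u^{1/j})$, where $b$ is analytic and without zeros near $\operatorname{cl}U'\times[0,u_1^{1/j}]$. All assertions follow, since $\alpha>0$ if $w\to0$. □

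In particular, functions with finitely many values become constant on $U'\times(0,u_1)$.

We say that a property holds for *generic $G$* if there is a closed semialgebraic set $\Sigma\subset\mathbb R^n\times E$ with $\dim\Sigma\le\dim E-k-1$ such that the property holds whenever

$$(x,\,j_xG(\cdot,t))\notin\Sigma\quad\text{for all }(x,t).\tag{2.2}$$

**Lemma 2.** *Let $\Sigma$ be as above. For each $G\in C^{k+3}$ and Lebesgue almost all $Q\in E$, the mapping $G(x,t)+Q(x)$ satisfies (2.2). The mappings satisfying (2.2) form an open and dense set in the strong Whitney $C^{k+3}$ topology.*

*Proof.* The exceptional $Q$ form the image of $\Sigma\times\mathbb R^k$ under the $C^1$ map

$$(x,Q',t)\mapsto Q'-j_xG(\cdot,t).\tag{2.3}$$

Since $\Sigma\times\mathbb R^k$ is a finite union of manifolds of dimension less than $\dim E$, the image has measure zero.

Openness holds because $\Sigma$ is closed. Multiplying small admissible $Q$ by a cutoff function, we see that (2.2), restricted to a compact ball, defines an open and dense set. The strong topology has the Baire property [11, Ch. 2], which gives density. □

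Fix a partition of $C$ into finitely many connected semialgebraic $C^1$ manifolds $S$, called *strata*, such that $h|_S$ is $C^1$ and either is constant or has a nowhere vanishing differential $dh$. Such partitions exist [5, 4.8]. Strata of the first kind are called *flat*, and $\mathcal V$ is the finite set of values of $h$ on flat strata.

For (1.2) we have $C=X\times\mathbb R\times K$, and $h$ is the middle coordinate. Here we use product strata, so that no stratum is flat.

The nonempty sets $S\cap h^{-1}(v)$ are manifolds, called *leaves*. Let $\Pi_{x,y}$ be the orthogonal projection onto the tangent space of the leaf through $(x,y)\in C$. For a $C^1$ mapping $F:\mathbb R^n\to\mathbb R^m$ define

$$\sigma_F(x):=\inf\big\{\|F(x)-y\|+\|\Pi_{x,y}(DF(x)^T\lambda,-\lambda)\|\ \big|\ (x,y)\in C,\ \|\lambda\|=1\big\},$$

with $\inf\emptyset=+\infty$. This residual measures how far the graph of $F$ is from meeting a leaf non-transversally at $x$. It is semialgebraic in $(x,F)\in\mathbb R^n\times E_r$, and

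$$\sigma_F(x)\le\sigma_{\tilde F}(x)+\|F(x)-\tilde F(x)\|+\|DF(x)-D\tilde F(x)\|.\tag{2.4}$$

Let $P[F]$ denote problem (1.1) with $F$ in place of $G(\cdot,t)$. Part (ii) of the next lemma is a variational argument of Ekeland type, cf. [16].

**Lemma 3.** *Let $F\in C^1$.*

*(i) If $x$ is a local minimizer of $P[F]$ and the stratum containing $(x,F(x))$ is not flat, then $\sigma_F(x)=0$.*

*(ii) Let $L=h^{-1}(v)$, $(x,y)\in L$, $\eta,R>0$ and $\|F(x)-y\|\le\eta$. Then some $x'\in B(x,R)$ satisfies $(x',F(x'))\in L$ or $\sigma_F(x')\le\eta+\eta/R$.*

*Proof.* (i) The point $(x,F(x))$ locally minimizes $h$ on its stratum $S$ subject to $F(x')-y'=0$. By the Lagrange multiplier rule, there is $(\lambda_0,\lambda)\ne0$ such that $\lambda_0\,dh+(DF(x)^T\lambda,-\lambda)$ vanishes on the tangent space of $S$. Since $dh\ne0$, we have $\lambda\ne0$. Normalize $\lambda$ and restrict to the tangent space of the leaf.

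(ii) The function $\|F(x')-y'\|+(\eta/R)\|x'-x\|$ attains its minimum on the closed set $L$ at some $(x',y')$. The minimum is at most $\eta$, so $\|x'-x\|\le R$ and $\|F(x')-y'\|\le\eta$. If $F(x')\ne y'$, let $\lambda$ be the unit vector in the direction $F(x')-y'$. Minimality along curves in the leaf through $(x',y')$ gives $\|\Pi_{x',y'}(DF(x')^T\lambda,-\lambda)\|\le\eta/R$. □

Finally, we record an envelope inequality. Let $(x,y)\in S$ and $\|\lambda\|=1$, and suppose that both terms in the definition of $\sigma_F(x)$ are at most $\varepsilon$. Split the tangent space of $S$ into that of the leaf and its orthogonal complement. This gives a number $\lambda_0$, equal to zero if $S$ is flat, such that

$$|\langle\lambda,DF(x)\tau_x-\tau_y\rangle-\lambda_0\,dh(\tau)|\le\varepsilon\|\tau\|\quad\text{for all }\tau=(\tau_x,\tau_y)\text{ tangent to }S.$$

Now let $F\in E_r$ and $(x,y)\in S$ be $C^1$ functions of a real variable, and denote derivatives by dots. With $e:=F(x)-y$ we obtain

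$$|\langle\lambda,\dot e-\dot F(x)\rangle-\lambda_0\,dh(\dot x,\dot y)|\le\varepsilon\|(\dot x,\dot y)\|.\tag{2.5}$$

Note that $\lambda$ and $\lambda_0$ are not differentiated, and $\lambda_0$ need not be bounded.

## 3 Hölder Calmness for Generic Data

For an integer $\ell\ge0$, define the semialgebraic set

$$\Sigma_r(\ell):=\Big\{(\bar x,Q)\in\mathbb R^n\times E_r\ \Big|\ (\bar x,Q(\bar x))\in C,\ \liminf_{x\to\bar x,\ x\ne\bar x}\frac{\sigma_Q(x)}{\|x-\bar x\|^\ell}=0\Big\}.$$

Let $\Sigma_r(\ell,v)$ be its subset on which $h(\bar x,Q(\bar x))=v$.

**Proposition 1.** *For $r\ge\ell+1$ and every $v\in\mathbb R$,*

$$\dim\Sigma_r(\ell,v)\le\dim E_r-\ell-1\qquad\text{and}\qquad\dim\Sigma_r(\ell)\le\dim E_r-\ell.$$

*Proof.* The second bound follows from the first by considering the fibres of $(\bar x,Q)\mapsto h(\bar x,Q(\bar x))$. We prove the first in three steps.

*Step 1: for $r\ge\ell$, the projection of $\Sigma_r(\ell,v)$ to $E_r$ has codimension at least $\ell+1$.*

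Otherwise the projection contains the image of a semialgebraic $C^1$ immersion $z\mapsto Q_z$, defined on an open set $U\subset\mathbb R^N$ with $N\ge\dim E_r-\ell$. Choose $\bar x(z)$ semialgebraically with $(\bar x(z),Q_z)\in\Sigma_r(\ell,v)$. For fixed $z$, the function

$$u\mapsto u^{-\ell}\inf\{\sigma_{Q_z}(x)\mid\|x-\bar x(z)\|_\infty=u\}$$

is semialgebraic and has lower limit $0$ as $u\downarrow0$. Hence it tends to $0$. We can therefore choose $x,y,\lambda$ as semialgebraic functions of $(z,u)$, for small $u>0$, such that

$$\|x-\bar x(z)\|_\infty=u,\qquad(x,y)\in C,\qquad\|\lambda\|=1,$$

and such that, with $e:=Q_z(x)-y$ and for each $z$,

$$\varepsilon:=\|e\|+\|\Pi_{x,y}(DQ_z(x)^T\lambda,-\lambda)\|=o(u^\ell).$$

Since $h$ is continuous, $w:=h(x,y)-v\to0$ as $u\downarrow0$.

Apply Lemma 1 to $w$ and to the components of $x,y,e$. By the same lemma, we may assume that $(x,y)$ stays in one stratum, that $x_a=\bar x_a(z)\pm u$ for a fixed index $a$ and a fixed sign, and that $|\lambda_i|\ge m^{-1/2}$ for a fixed index $i$. Fix $z\in U'$. The following estimates refer to $u\downarrow0$.

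First use (2.5) with the derivative $u\,\partial_u$. Then $\dot Q=0$, while (2.1) gives $\dot e=O(\varepsilon)$ and $(\dot x,\dot y)=O(1)$. Thus $\lambda_0\,u\,\partial_uw=O(\varepsilon)$, and the last assertion of Lemma 1 yields

$$\lambda_0w=O(\varepsilon).\tag{3.1}$$

Next use (2.5) with the derivative in a direction $\zeta\in\mathbb R^N$. Again $\dot e=O(\varepsilon)$ and $(\dot x,\dot y)=O(1)$. Moreover, $\lambda_0\dot w=O(\varepsilon)$ by (2.1) and (3.1). Hence

$$\langle\lambda,\dot Q(x)\rangle=O(\varepsilon)=o(u^\ell).\tag{3.2}$$

Let $W\subset E_r$ consist of the mappings whose $i$-th component is a polynomial $\pi(x_a)$ of degree at most $\ell$ and whose other components vanish. Since $N+\dim W>\dim E_r$, we can choose $\zeta$ with $0\ne\dot Q\in W$. Then (3.2) gives $\pi(\bar x_a(z)\pm u)=o(u^\ell)$. This forces $\pi=0$, a contradiction.

*Step 2: the bound holds for $r\ge\ell+n$.*

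Suppose that the fibre of $\Sigma_r(\ell,v)$ over $Q$ is infinite. Then it has a non-isolated point $\bar x$. Arbitrarily close to every other point of the fibre, $\sigma_Q$ takes arbitrarily small values. Hence $(\bar x,Q)\in\Sigma_r(\ell+n,v)$.

By Step 1, these $Q$ form a set of codimension at least $\ell+n+1$, and their fibres have dimension at most $n$. The remaining fibres are finite. Applying Step 1 to them gives the bound.

*Step 3: the bound holds for $r\ge\ell+1$.*

Let $r'>\max\{r,\ell+n\}$. By (2.4), adding terms of order greater than $r$ at $\bar x$ changes $\sigma_Q(x)$ by $O(\|x-\bar x\|^{\ell+1})$. So $\Sigma_{r'}(\ell,v)$ is the full preimage of $\Sigma_r(\ell,v)$ under Taylor truncation at $\bar x$. The two sets therefore have the same codimension. □

For $1\le\ell\le k+1$ put

$$\Sigma^\ell:=\operatorname{cl}\Big(\Sigma_{k+2}(\ell)\cup\bigcup_{v\in\mathcal V}\Sigma_{k+2}(\ell-1,v)\Big).$$

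Since $\mathcal V$ is finite, Proposition 1 gives

$$\dim\Sigma^\ell\le\dim E-\ell.\tag{3.3}$$

**Theorem 1.** *For generic $G$, the following holds at every $\bar t\in\mathbb R^k$ and every $\bar x\in M(\bar t)$. Put*

$$F=G(\cdot,\bar t),\qquad\bar v=h(\bar x,F(\bar x)),\qquad\Lambda=\{x\in M(\bar t)\mid h(x,F(x))=\bar v\}.$$

*There are $\varepsilon,\delta,\varrho>0$ such that*

$$\operatorname{dist}(x,\Lambda)\le\varrho\,\eta^{1/(k+1)}\tag{3.4}$$

*whenever $\tilde F\in C^1$, the point $x\in B(\bar x,\varepsilon)$ is a local minimizer of $P[\tilde F]$, and*

$$\eta:=\|\tilde F(x)-F(x)\|+\|D\tilde F(x)-DF(x)\|\le\delta.$$

*In particular, $\Psi$ and $\Psi_{\rm loc}$ are calm of order $1/(k+1)$ at every point of their graphs. For the model (1.2), they are isolated calm of this order.*

*Proof.* We prove (3.4) with exponent $1/\ell$ under the assumption $(\bar x,j_{\bar x}F)\notin\Sigma^\ell$. By (3.3), the case $\ell=k+1$ gives the assertion for generic $G$.

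By (2.4), replacing $F$ with $j_{\bar x}F$ changes $\sigma_F(x)$ by $O(\|x-\bar x\|^{k+2})$. Hence there are $c>0$ and $0<\varepsilon\le1$ such that, for $0<\|x-\bar x\|\le2\varepsilon$,

$$\sigma_F(x)\ge c\|x-\bar x\|^\ell,\tag{3.5}$$

$$\sigma_F(x)\ge c\|x-\bar x\|^{\ell-1}\quad\text{if }\bar v\in\mathcal V.\tag{3.6}$$

Since $h$ is continuous and $\mathcal V$ is finite, we can take $\varepsilon$ and $\delta$ so small that $h(x,\tilde F(x))\notin\mathcal V\setminus\{\bar v\}$ for all $x,\tilde F$ as in the theorem. Fix such $x$ and $\tilde F$, and let $S$ be the stratum containing $(x,\tilde F(x))$.

If $S$ is not flat, then $\sigma_{\tilde F}(x)=0$ by Lemma 3(i). Now (2.4) and (3.5) yield

$$c\|x-\bar x\|^\ell\le\eta.\tag{3.7}$$

This suffices, because $\bar x\in\Lambda$.

If $S$ is flat, then $h(x,\tilde F(x))=\bar v\in\mathcal V$. Put $R=\frac12\operatorname{dist}(x,\Lambda)\le\varepsilon/2$. We may assume $R>0$, and then $\eta>0$. The ball $B(x,R)$ does not meet $\Lambda$, and its points have distance at least $R$ from $\bar x$. Lemma 3(ii) with $y=\tilde F(x)$, together with (3.6), gives

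$$cR^{\ell-1}\le\eta+\eta/R\le2\eta/R.$$

So $\operatorname{dist}(x,\Lambda)\le2(2\eta/c)^{1/\ell}$.

For $\tilde F=G(\cdot,t)$ we have $\eta=O(\|t-\bar t\|)$ uniformly on $B(\bar x,\varepsilon)$. If $\bar x\in\Psi(\bar t)$, then $\Lambda=\Psi(\bar t)$. If $\bar x\in\Psi_{\rm loc}(\bar t)$, then all points of $\Lambda$ near $\bar x$ are local minimizers. This proves both calmness assertions. For (1.2) no stratum is flat, so (3.7) always applies. □

**Corollary 1.** *For generic $G$, the following holds at every $\bar t$. Suppose that the sets $M(t)$, for $t$ near $\bar t$, lie in one compact set, and that $\operatorname{dist}(\bar x,M(t))\to0$ as $t\to\bar t$ for some $\bar x\in\Psi(\bar t)$. Then there is $\varrho>0$ with*

$$\operatorname{dist}(x,\Psi(\bar t))\le\varrho\|t-\bar t\|^{1/(k+1)}\quad\text{for all $t$ near $\bar t$ and all }x\in\Psi(t).$$

*Proof.* Cover the compact set $\Psi(\bar t)$ by finitely many of the open balls provided by Theorem 1. By the assumptions, every cluster point of minimizers $x^\nu\in\Psi(t^\nu)$ with $t^\nu\to\bar t$ belongs to $\Psi(\bar t)$. So these balls cover $\Psi(t)$ for $t$ near $\bar t$. □

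The worse orders occur only on thin sets of parameters.

**Corollary 2.** *Let $G\in C^{k+3}$ be arbitrary. For almost every $Q\in E$, the data $G+Q$ have the following property for each $\ell=1,\dots,k$. Outside a set of parameters $\bar t$ of Hausdorff dimension at most $k-\ell$, the mapping $\Psi$ is calm of order $1/\ell$ at $(\bar t,\bar x)$ for all $\bar x\in\Psi(\bar t)$.*

*Proof.* By the proof of Theorem 1, the exceptional parameters are $t$-components of the fibre over $Q$ of the map (2.3) on $\Sigma^\ell\times\mathbb R^k$. By (3.3), this domain is a countable union of compact sets of finite $(\dim E+k-\ell)$-dimensional Hausdorff measure, and (2.3) is Lipschitz on each of them. By Eilenberg's inequality [7, 2.10.25], almost every fibre meets each of these sets in a set of finite $(k-\ell)$-dimensional measure. □

To show sharpness, we use the classical families [1]

$$p_d(x,t)=x^d+t_1+t_2x+\dots+t_{d-1}x^{d-2},\qquad x\in\mathbb R,\quad2\le d\le k+1.$$

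Consider the equations $\partial_x^jp_d=0$, $j=0,\dots,d-1$, in the unknowns $x,t_1,\dots,t_{d-1}$. Their Jacobian at the origin is nonsingular. So for each $\tilde p$ that is $C^{d+1}$-close to $p_d$, the corresponding equations have a solution $(\bar x,\bar t)$ near the origin. On $[-1,1]$, the function $\tilde p(\cdot,\bar t)$ has the sign of $(x-\bar x)^d$.

Put $t(\tau)=\bar t-(\tau,0,\dots,0)$. Since $\partial\tilde p/\partial t_1>0$, the implicit function theorem shows that, near $(x,\tau)=(\bar x,0)$, the value $\tilde p(x,t(\tau))$ has the sign of $\gamma(x)-\tau$. Here $\gamma\in C^{d+1}$ and

$$\gamma(x)=c(x-\bar x)^d+O(|x-\bar x|^{d+1}),\qquad c>0.$$

For small $\tau\ge0$, let $x(\tau)\ge\bar x$ be the root of $\gamma(x)=\tau$ near $\bar x$. It is continuous in $\tau$, and

$$x(\tau)-\bar x\sim(\tau/c)^{1/d}\quad\text{as }\tau\downarrow0.\tag{3.8}$$

**Example 1.** Consider

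$$-x\to\min\quad\text{s.t.}\quad x\in[-1,1],\quad p_{k+1}(x,t)\le0.$$

For all nearby data, the solution is the largest feasible point. Thus $\Psi(t(\tau))=\{x(\tau)\}$ for small $\tau\ge0$. By (3.8), $\Psi$ is not calm at $(\bar t,\bar x)$ of any order greater than $1/(k+1)$. Since this happens on an open set of data, no other dense class of data gives a better order. Note that $M$ is not calm of order $1$ here, so [13, Thm. 1] does not apply.

For even $k$, the same order occurs at non-isolated minima. Minimize $\max\{0,p_{k+1}(x,t)\}$ on $[-1,1]$. For all nearby data, $\Psi(\bar t)=[-1,\bar x]$ and $x(\tau)\in\Psi(t(\tau))$. ◇

**Remark 1.** For $h\equiv0$ we have $\Psi=M$. So Theorem 1 also applies to the solution sets of generalized equations $-G(x,t)\in\Phi(x)$, where $\Phi$ has a closed semialgebraic graph. Variational inequalities over closed convex semialgebraic sets are a special case. ◇

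## 4 Nonlinear Programs under the Mangasarian-Fromovitz Condition

We now consider the standard nonlinear program

$$f(x,t)\to\min_x\quad\text{s.t.}\quad g_i(x,t)\le0\ \ (i\in I_1),\qquad g_i(x,t)=0\ \ (i\in I_2),\tag{4.1}$$

with finite index sets and $G=(f,g)$. Let $\Psi_{\rm KKT}(t)$ be the set of its Karush-Kuhn-Tucker points $x$.

The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at a feasible point if the gradients of the active constraints admit no nontrivial vanishing linear combination with nonnegative coefficients on $I_1$. If it holds at $\bar x\in M(\bar t)$, then near $(\bar t,\bar x)$ all local minimizers are KKT points, and their multipliers are uniformly bounded.

**Theorem 2.** *For generic data of (4.1), the following holds. If $\bar x$ is a local minimizer of $P(\bar t)$ satisfying MFCQ, then $\Psi_{\rm KKT}$ is isolated calm at $(\bar t,\bar x)$ of order*

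$$q_k=\frac1{2\lfloor k/2\rfloor+1}.$$

*The same holds for $\Psi_{\rm loc}$, and for $\Psi$ if $\bar x\in\Psi(\bar t)$.*

For the proof we place $\bar x$ at the origin and freeze $t$. Given $J\subset I_1\cup I_2$ and $\ell\in\{k,k+1\}$, we say that $(f,g)$ has property $D(J,\ell)$ if there are $x^\nu\to0$, $x^\nu\ne0$, and bounded $\mu^\nu\in\mathbb R^J$ with

$$\|g_J(x^\nu)\|+\|\nabla f(x^\nu)+Dg_J(x^\nu)^T\mu^\nu\|=o(\|x^\nu\|^\ell).\tag{4.2}$$

This property depends only on $j_0(f,g)$ and defines a semialgebraic subset of $E$.

We call $J$ *regular* if $Dg_J(0)$ has rank $|J|$. In this case we may require $g_J(x^\nu)=0$ in (4.2). Indeed, by the implicit function theorem this is achieved by moving $x^\nu$ a distance $O(\|g_J(x^\nu)\|)$.

**Lemma 4.** *Fix a polynomial mapping $g$ and $j\in\{1,2\}$. Let $\mathcal A$ be the affine space of polynomials $f$ of degree at most $k+2$ with prescribed derivatives of orders $0,\dots,j$ at the origin. The set of $f\in\mathcal A$ with property $D(J,\ell)$ has codimension at least $\ell'-j$ in $\mathcal A$, where $\ell'=\ell+1$ if $J$ is regular and $\ell'=\ell$ otherwise.*

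*Proof.* Otherwise this set contains the image of a semialgebraic $C^1$ immersion $z\mapsto f_z$ of codimension less than $\ell'-j$. As in Step 1 of Proposition 1, choose $x(z,u)$ and $\mu(z,u)$ with $\|x\|_\infty=u$ such that, for each $z$, the multiplier $\mu$ is bounded and

$$e:=g_J(x)=o(u^\ell),\qquad b:=\nabla f_z(x)+Dg_J(x)^T\mu=o(u^\ell).$$

If $J$ is regular, choose them with $e=0$. Put $w=f_z(x)-f_z(0)$. Apply Lemma 1 to $x,e,w$, assume $x_a=\pm u$ for a fixed $a$ and sign, and fix $z$.

Since $g$ and $f_z(0)$ do not depend on $z$, both $u\,\partial_u$ and any derivative in $z$ satisfy

$$\dot w-\dot f(x)=\langle b,\dot x\rangle-\langle\mu,\dot e\rangle=O(u\|b\|+\|e\|)=o(u^{\ell'}).$$

Here we used $\dot x=O(u)$ and $\dot e=O(\|e\|)$, which follow from (2.1). The derivative $u\,\partial_u$ gives $w=o(u^{\ell'})$. The derivatives in $z$ then give $\dot f(x)=o(u^{\ell'})$.

By the dimension assumption, some $\dot f\ne0$ lies in the span of $x_a^{j+1},\dots,x_a^{\ell'}$. Since $x_a=\pm u$, this is impossible. □

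*Proof of Theorem 2.* Stratify by the faces of the constraint cone. Then $\sigma_{G(\cdot,t)}$ vanishes at all KKT points. For even $k$, the assertion follows from (2.4) and (3.5) with $\ell=k+1$.

Let $k$ be odd. We first construct the exceptional set. Property $D(J,\ell)$ implies that $g_J(0)=0$ and that $\nabla f(0)$ lies in the row space of $Dg_J(0)$. It also implies $s:=\operatorname{rank}Dg_J(0)\le n-1$, since $g_J(x^\nu)=o(\|x^\nu\|)$.

For given $s$, these conditions on the values and first derivatives have codimension

$$|J|+(|J|-s)(n-s)+(n-s).$$

This number equals $n$ if $J$ is regular. Otherwise it is at least $s+1+2(n-s)\ge n+2$.

For regular $J$, let $H_J$ be the Hessian at $0$ of the restriction of $f$ to the manifold $\{g_J=0\}$. If $g$ and the derivatives of $f$ up to order one are fixed, the condition $\operatorname{corank}H_J\ge2$ has codimension at least $3$ in the second derivatives of $f$. Together with Lemma 4, we obtain the following bounds in $E$.

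| | Conditions | $j$ in Lemma 4 | Codimension at least |
|---|---|---|---|
| (a) | $D(J,k)$, $J$ not regular | 1 | $(n+2)+(k-1)$ |
| (b) | $D(J,k)$, $J$ regular, $g_i(0)=0$ for some $i\notin J$ | 1 | $(n+1)+k$ |
| (c) | $D(J,k)$, $J$ regular, $\operatorname{corank}H_J\ge2$ | 2 | $(n+3)+(k-1)$ |
| (d) | $D(J,k+1)$, $J$ regular | 1 | $n+(k+1)$ |

The union $\mathcal B$ of these sets over all $J$ has codimension at least $n+k+1$. Hence

$$\Sigma:=\operatorname{cl}\{(\bar x,Q)\mid Q(\bar x+\cdot)\in\mathcal B\}$$

has dimension at most $\dim E-k-1$. Let $G$ satisfy (2.2) for this set.

Suppose that isolated calmness of order $1/k$ fails at a local minimizer $\bar x=0$ satisfying MFCQ. Then there are $t^\nu\to\bar t$ and $0\ne x^\nu\in\Psi_{\rm KKT}(t^\nu)$ with $x^\nu\to0$ and $\|t^\nu-\bar t\|=o(\|x^\nu\|^k)$. Along a subsequence, their active set $J\supset I_2$ is constant. The multipliers are bounded, so $G(\cdot,\bar t)$ has property $D(J,k)$.

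Cases (a), (b) and (c) are excluded. Thus $J$ is regular, $J$ is the full active set at $0$, and $\operatorname{corank}H_J\le1$. The manifold $\{g_J(\cdot,\bar t)=0\}$ is therefore feasible near $0$. The restriction $\varphi$ of $f(\cdot,\bar t)$ to it has a local minimum at $0$, and $\|\nabla\varphi\|=o(\|x\|^k)$ along a sequence of nonzero points tending to $0$. In particular, $H_J$ is singular, so its corank is one.

Choose local coordinates $(w,b)$ on the manifold, with $w\in\mathbb R$ and $\partial_b^2\varphi(0)$ nonsingular; $b$ is absent if the manifold is a curve. Let $b=\beta(w)$ solve $\partial_b\varphi=0$, and put $\psi(w)=\varphi(w,\beta(w))$. Near the origin,

$$\|b-\beta(w)\|=O(\|\partial_b\varphi(w,b)\|),\qquad\psi'(w)=\partial_w\varphi(w,b)+O(\|b-\beta(w)\|).$$

Along the above sequence it follows that $\|x\|=O(|w|)$ and $\psi'(w)=o(|w|^k)$. Thus the derivatives of $\psi$ of orders $1,\dots,k+1$ vanish at $0$.

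Since $\psi$ has a local minimum at $0$ and $k+2$ is odd, the derivative of order $k+2$ vanishes as well. Hence $\|\nabla\varphi\|=o(\|x\|^{k+1})$ on the curve $b=\beta(w)$. This gives $D(J,k+1)$, with the least squares multipliers, and contradicts the exclusion of case (d). □

**Example 2.** Let $k\ge2$ and $d=2\lfloor k/2\rfloor+1$. Minimize $f(x,t)=\int_0^xp_d(\xi,t)\,d\xi$ without constraints. For $\tilde f$ near $f$ in the strong topology, apply the discussion before Example 1 to $\tilde p=\partial_x\tilde f$. Since $d$ is odd, $x(\tau)$ is the unique global minimizer at $t(\tau)$ for small $\tau\ge0$. By (3.8), the order $q_k=1/d$ cannot be improved. For $k=1$, the order $q_1=1$ is already the largest admissible one. ◇

Thus MFCQ improves the worst generic order exactly when the number of parameters is odd.

## 5 Uniform Hölder Continuity

The constants in Theorem 1 depend on the reference point. We now show that, along continuous paths on which $\sigma$ vanishes, the same order holds with a uniform constant. By Lemma 3(i), this covers all local minimizers of (1.2). We make no uniform claim for general minimizers on flat strata.

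**Theorem 3.** *For generic $G$ and every compact set $D\subset\mathbb R^n\times\mathbb R^k$, there is $\varrho>0$ with the following property. If $\theta\in[0,1]\mapsto(x(\theta),t(\theta))\in D$ is continuous and $\sigma_{G(\cdot,t(\theta))}(x(\theta))=0$ for all $\theta$, then*

$$\|x(1)-x(0)\|\le\varrho\max_\theta\|t(\theta)-t(0)\|^{1/(k+1)}.\tag{5.1}$$

*In particular, for the model (1.2), every continuous selection $x(\cdot)$ of $\Psi_{\rm loc}$ on a convex set, with graph in $D$, satisfies*

$$\|x(t)-x(t')\|\le\varrho\|t-t'\|^{1/(k+1)}.$$

*Proof.* For $\ell\ge1$, let $\Gamma_r(\ell)$ be the semialgebraic set of all $(\bar x,Q)\in\mathbb R^n\times E_r$ for which some $R>0$ has the following property. For every $s\in(0,1)$ there are $P\in B(Q,s)$, $\hat x\in B(\bar x,s)$ and $d\in(0,s)$ such that the projection of

$$Y:=\{x\in B(\hat x,Rd)\mid\sigma_P(x)<sd^\ell\}$$

onto some coordinate axis contains an open interval of length $d$. Steps 1 to 3 will show that $\dim\Gamma_{k+2}(k+1)\le\dim E-k-1$.

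*Step 1: for $r\ge\ell$, the projection of $\Gamma_r(\ell)$ to $E_r$ has codimension at least $\ell$.*

Otherwise it contains the image of a semialgebraic $C^1$ immersion $z\mapsto Q_z$ on an open set $U\subset\mathbb R^N$, where $N>\dim E_r-\ell$. Choose $\bar x,R$ as semialgebraic functions of $z$, and shrink $U$ so that $\bar x,R,Q_z$ are bounded. Choose $P,\hat x,d$, the axis $a$ and the interval as semialgebraic functions of $(z,s)$, and put $\varepsilon=sd^\ell$.

For each $u$ in the interval, choose $x\in Y$ with $x_a=u$, and choose $y,\lambda,\lambda_0$ as in (2.5). All choices can be made semialgebraic in $(z,s,u)$. The points $(x,y)$ are uniformly bounded.

By the uniform monotonicity theorem, there is a compact subinterval of length at least $cd$, with $c>0$ independent of $(z,s)$, on which the following hold:

- $(x,y)$ is a $C^1$ function of $u$ and stays in one stratum;
- $|\lambda_i|\ge m^{-1/2}$ for one index $i$;
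- $|\lambda_0|$ and the components of $x$, $y$ and $e=P(x)-y$ are monotone.

By (2.5), applied to the derivative in $u$, and by monotonicity,

$$\int|\lambda_0|\,|\partial_uh(x,y)|\,du\le\int\big(\|\partial_ue\|+\varepsilon\|\partial_u(x,y)\|\big)\,du=O(\varepsilon).$$

Let $v=v(z,s)$ be the value of $h(x,y)$ at the endpoint where $|\lambda_0|$ is largest. Then, on the whole subinterval,

$$\lambda_0\,(h(x,y)-v)=O(\varepsilon).\tag{5.2}$$

Take $\ell+1$ equally spaced values of $u$ that include both endpoints. Denote the corresponding quantities by $x^j,y^j,\lambda^j,e^j$, and put $w^j=h(x^j,y^j)-v$.

Apply Lemma 1, in the variables $(z,s)$, to $v$, to the $w^j$, and to the components of $P-Q_z,x^j,y^j,e^j$. We may assume that the stratum and the indices $a,i$ are constant. Fix $z\in U'$, and define $W$ as in Proposition 1.

For each small $s$, the conditions $\dot P\in W$ and $\dot v=0$ impose at most $\dim E_r-\ell<N$ linear equations on the direction $\zeta$ of differentiation in $z$. Choose a unit solution. By (2.1), $\dot P-\dot Q=O(s)$, so $\|\dot P\|$ is bounded away from zero as $s\downarrow0$.

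On the other hand, $\dot v=0$ gives $dh(\dot x^j,\dot y^j)=\dot w^j$. Hence (2.5), (2.1) and (5.2) yield $\langle\lambda^j,\dot P(x^j)\rangle=O(\varepsilon)$. The polynomial $\pi$ representing $\dot P\in W$ is therefore $O(\varepsilon)$ at $\ell+1$ bounded nodes with mutual distances at least $cd/\ell$. Lagrange interpolation gives $\|\dot P\|=O(\varepsilon/d^\ell)=O(s)$, a contradiction.

*Step 2: $\dim\Gamma_r(\ell)\le\dim E_r-\ell$ for $r\ge\ell+n$.*

Suppose that the fibre of $\Gamma_r(\ell)$ over $Q$ is infinite. It then contains a semialgebraic arc starting at some $\bar x$. By (2.4), each point of the arc is a limit of points at which $\sigma_Q$ tends to zero.

For small $d'>0$, the part of the arc in $B(\bar x,d')$ projects onto a set containing an interval of length $d'/\sqrt n$ on some axis. For every $\delta>0$, the projection of $\{x\in B(\bar x,2d')\mid\sigma_Q(x)<\delta\}$ is dense in this interval. It has at most $N_0$ components, with $N_0$ independent of $d'$ and $\delta$. So it contains an open interval of length $d'/(N_0\sqrt n)$.

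As $\delta$ is arbitrary, $(\bar x,Q)\in\Gamma_r(\ell+n)$. Step 1, applied to $\ell$ and to $\ell+n$, now gives the bound as in Proposition 1.

*Step 3: reduction of the degree.*

Let $(\bar x,Q)\in\Gamma_{k+2}(k+1)$, and let $H\in E_r$ contain only monomials of degree greater than $k+2$. Replacing $P$ by $P+H(\cdot-\hat x)$ changes $\sigma_P$ on $B(\hat x,Rd)$ by $O(d^{k+2})=O(sd^{k+1})$. Hence $(\bar x,Q+H(\cdot-\bar x))\in\Gamma_r(k+1)$. For large $r$, Step 2 therefore implies $\dim\Gamma_{k+2}(k+1)\le\dim E-k-1$.

*Step 4: proof of (5.1).*

Let $G$ satisfy (2.2) with $\Sigma=\operatorname{cl}\Gamma_{k+2}(k+1)$. If no $\varrho$ exists, there are admissible paths $(x_\nu,t_\nu)$ with

$$\|x_\nu(1)-x_\nu(0)\|>\nu\,\delta_\nu^{1/(k+1)},\qquad\delta_\nu:=\max_\theta\|t_\nu(\theta)-t_\nu(0)\|.$$

Put $d_\nu=\min\{\|x_\nu(1)-x_\nu(0)\|/\sqrt n,\ \nu^{-1/2}\}$. Since $D$ is bounded, $\delta_\nu=o(d_\nu^{k+1})$.

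Stop the path when $\|x_\nu(\theta)-x_\nu(0)\|_\infty$ first equals $d_\nu$. The projection of the stopped path onto some axis contains an interval of length $d_\nu$. For $P_\nu=j_{x_\nu(0)}G(\cdot,t_\nu(0))$, inequality (2.4) gives

$$\sigma_{P_\nu}=O(\delta_\nu+d_\nu^{k+2})=o(d_\nu^{k+1})$$

along the stopped path. For a cluster point $(\bar x,\bar t)$ of $(x_\nu(0),t_\nu(0))$, we obtain $(\bar x,j_{\bar x}G(\cdot,\bar t))\in\Gamma_{k+2}(k+1)$. This contradicts (2.2) and proves (5.1).

The last assertion follows by applying (5.1) to the segment joining $t$ and $t'$. □

The branch $x(\tau)$ in the first problem of Example 1 shows that the order in Theorem 3 is also best possible for every $k$.
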